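# GuanYu: Convergence from a Bounding Box

Claude

*Autonomous unpublished manuscript*

**Abstract**

GuanYu, due to El Mhamdi, Guerraoui, Guirguis and Rouault, runs stochastic gradient descent (SGD) over an asynchronous network in which both workers and parameter servers may be Byzantine. We give a short, self-contained proof of its convergence theorem by following the largest value of the loss on the bounding box of the honest models. The proof uses a smooth nonnegative loss, vanishing learning rates with divergent sum, a symmetry implied by the original Gaussian assumption, and gradient noise below an explicit multiple of the gradient norm.

The original noise assumption contains an unspecified constant $k>1$ and has two readings. With its quantifiers as printed, we obtain the theorem for every $k$. Read locally, at the point where each gradient is computed, it gives the theorem for every $k$ above an explicit threshold that depends on the system's parameters. Some such threshold is unavoidable: for each fixed $k$, we construct a counterexample to the local version.

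## 1 Introduction

Distributed learning usually separates *workers*, which estimate gradients, from a *parameter server*, which holds the model. Aggregation rules such as Krum and Multi-Krum [2] protect the server against workers that behave arbitrarily, called *Byzantine*. GuanYu [1] also removes the need to trust the server. It replicates the server and lets the replicas take coordinate-wise medians of their models. The main theorem of [1] states that the expected gradient norm at the median model tends to zero.

**Earlier proofs.** The argument of [1] first shows that the honest models approach each other. This rests on a contraction lemma that is argued for exactly aligned models and otherwise left open. The argument then invokes the single-server theorem of [2], which relies on the confinement analysis of [3]. This second stage leaves out the displacement caused by the medians, which can be as large as the gradient steps.

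We know of no other proof of this theorem. Later works analyze different algorithms. ByzSGD [4] obtains contraction from a probabilistic assumption on message delivery. The algorithms of [5, 6] use other agreement rules, and their analyses follow the average honest model.

**Contributions.** We follow the smallest box that contains the honest models. A median never leaves this box, so it cannot increase the largest loss on it, and its displacement needs no estimate. A sign-flipping argument shows that the box contracts, for any covariances in the Gaussian assumption of [1]. One telescoping sum then gives convergence, in mean square and almost surely. We use no external convergence theorem, and four of the ten original assumptions are not needed.

We obtain the theorem of [1] as printed, but its printed noise assumption forces the noise to vanish. Under the natural local reading, our proof requires the constant $k$ of that assumption to be large enough. We do not prove the local version for every $k>1$, because that statement is false.

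**Borrowed ideas.** Measuring spread coordinate by coordinate, and deriving contraction from one favorable event, follow [4]. In our proof that event comes from signs instead of message delivery. The honest bounding box is standard in approximate agreement, where the factor $\sqrt{\min(d,n)}$ also appears [7]. Gupta and Vaidya [8] track the worst honest node in each coordinate in a convex setting. Our Multi-Krum lemma is an unsquared version of an argument in [9]. The last step, on summable increments, is classical [3].

Sections 2 and 3 recall the setting. Section 4 contains the whole proof. Section 5 gives the counterexample, on which the proof does not depend.

## 2 Model

There are $n$ servers, of which $f$ are Byzantine, and $\bar n$ workers, of which $\bar f$ are Byzantine. The other nodes are *honest*.

### 2.1 Network

Messages between honest nodes eventually arrive, so each honest node performs every step. In each phase of a step, a node keeps the first messages it receives for that phase, at most one per sender, until it has a quorum.

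### 2.2 Adversary

The adversary sees the entire system and may use randomness. Byzantine nodes may send arbitrary vectors, and different ones to different recipients. The order of delivery is arbitrary.

## 3 GuanYu

### 3.1 Background and Notations

The honest servers are numbered $1,\dots,h$, with $h=n-f$. The honest workers are numbered $1,\dots,\bar h$, with $\bar h=\bar n-\bar f$. The quorums satisfy
$$2f+3\le q\le h,\qquad 2\bar f+3\le\bar q\le\bar h .$$
The loss is $L:\mathbb R^d\to\mathbb R$. Norms are Euclidean, and $x[c]$ is coordinate $c$ of $x$.

We write $M$ for the coordinate-wise median and $F$ for Multi-Krum. Given $\bar q$ inputs, put $p=\bar q-\bar f-2$. The *score* $s(x)$ of an input $x$ is the sum of its distances to the $p$ nearest other inputs. The rule $F$ averages $p$ inputs of lowest score.

### 3.2 Algorithm

All honest servers start from a fixed $\theta_0$. Step $t$ has three phases.

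1. Worker $j$ applies $M$ to $q$ of the models $\theta_t^{(i)}$ and obtains a point $x_t^{(j)}$. It broadcasts an estimate $g_t^{(j)}$ of $\nabla L(x_t^{(j)})$.
2. Server $i$ applies $F$ to $\bar q$ gradients and obtains $F_t^{(i)}$. It broadcasts $\bar\theta_{t+1}^{(i)}=\theta_t^{(i)}-\eta_tF_t^{(i)}$.
3. Server $i$ applies $M$ to $q$ of these vectors and obtains $\theta_{t+1}^{(i)}$.

### 3.3 Assumptions

We use four hypotheses.

- **(H1)** $L\ge0$, and $\nabla L$ is $l$-Lipschitz.
- **(H2)** The deterministic rates $\eta_t\ge0$ satisfy $\eta_t\to0$ and $\sum_t\eta_t=\infty$.
- **(H3)** For each $t$ beyond some $t_s$, there is a possibly random $o_t$ such that the joint law of $(\bar\theta_t^{(i)}-o_t)_{i\le h}$ is unchanged when any one of these vectors is negated.
- **(H4)** There is $\rho\ge0$ such that, for all $t$ and $j\le\bar h$,
$$\mathbb E\|g_t^{(j)}-\nabla L(x_t^{(j)})\|^2\le\rho^2\,\mathbb E\|\nabla L(x_t^{(j)})\|^2 .$$

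We compare them with Assumptions 1–10 of [1, §9.1].

Assumptions 1 and 5 ($\nabla L$ Lipschitz, $L$ positive and $C^3$) give (H1). Assumption 6 ($\sum\eta_t=\infty$, $\sum\eta_t^2<\infty$) gives (H2).

Assumption 2 says that, for $t>t_s$, we have $\bar\theta_t^{(i)}=a_t^{(i)}u_t+b_t^{(i)}$, where $u_t$ is fixed and all the variables $a_t^{(i)}\sim\mathcal N(0,\delta_t^{(i)})$ and $b_t^{(i)}\sim\mathcal N(o_t,r_t^{(i)})$ are independent. The vectors $\bar\theta_t^{(i)}$ are thus independent Gaussians with a common mean, which gives (H3).

Assumption 7 says that $g_t^{(j)}$ is unbiased. Assumption 9 says that, for some $\gamma\in[0,\pi/2)$ and an unspecified $k>1$,
$$k\kappa_0\sqrt{\mathbb E\|g_t^{(j)}-\mathbb Eg_t^{(j)}\|^2}\le\|\nabla L(\theta)\|\sin\gamma,
\qquad
\kappa_0^2=2\Big(\bar h+\frac{\bar f(\bar h-2)+\bar f^2(\bar h-1)}{\bar h-\bar f-2}\Big).$$
It has two readings, and both give (H4).

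- *As printed*, the inequality holds for every $\theta\in\mathbb R^d$. Now $\inf\|\nabla L\|=0$, since $L\ge0$ and a gradient step of rate $1/l$ lowers $L$ by at least $\|\nabla L\|^2/(2l)$. Hence (H4) holds with $\rho=0$.
- In the *local reading*, $\theta=x_t^{(j)}$ and the expectations are over the worker's sample. Then (H4) holds with $\rho=\sin\gamma/(k\kappa_0)$.

The proof does not use the other four assumptions. These ask for independent gradients (3), uniformly bounded expected noise (4), and polynomial bounds on the gradient moments up to order four (8). Assumption 10 asks that, outside a ball, $\|\nabla L(\theta)\|$ be bounded below and the angle between $\nabla L(\theta)$ and $\theta$ be at most some $\beta<\pi/2-\gamma$.

## 4 Convergence

### 4.1 Formulation

The *bounding box* of a finite set is the smallest product of closed intervals that contains it. Let $B_t$ and $\bar B_t$ be the bounding boxes of the honest $\theta_t^{(i)}$ and of the honest $\bar\theta_t^{(i)}$. Let $D_t$ and $\bar D_t$ be their diameters. Put
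$$V_t=\max_{x\in B_t}L(x),\qquad G_t=\max_{x\in B_t}\|\nabla L(x)\|,$$
and define the constants
$$\mu=\min(d,h),\qquad \tau=\bar q-2\bar f-1,\qquad C=\frac3\tau\sqrt{\mu\,\bar h\,(\bar q-\bar f)} .$$

**Theorem 1.** *Assume (H1)–(H4) with $\rho<1/C$. Then $G_t\to0$ and $D_t\to0$, in mean square and almost surely. In particular, whatever the $f$ Byzantine entries are,*
$$\lim_{t\to\infty}\mathbb E\big\|\nabla L\big(M(\theta_t^{(1)},\dots,\theta_t^{(n)})\big)\big\|=0. \tag{1}$$

Section 3.3 turns this into the theorem of [1].

**Corollary 2.** *Assumptions 1–10 of [1], as printed, imply (1) for every $k>1$. In the local reading they imply (1) whenever $k\ge C/\kappa_0$.*

The last condition is sometimes automatic. For example, $(n,f,\bar n,\bar f,\bar q)=(6,1,100,20,80)$ gives $C<12$ and $\kappa_0>36$ in every dimension.

### 4.2 Lemmas

#### 4.2.1 Multi-Krum stays near the honest inputs

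**Lemma 3.** *Let $J$ index $\bar q-\bar f$ of the inputs $x_1,\dots,x_{\bar q}$. For $u\in\mathbb R^d$, put $S=\sum_{j\in J}\|x_j-u\|$. Then $\|F(x_1,\dots,x_{\bar q})-u\|\le3S/\tau$.*

*Proof.* An input $x$ and its $p$ nearest neighbors include at least $p+1-\bar f=\tau$ inputs indexed by $J$. Summing $\|x-u\|\le\|x-x_j\|+\|x_j-u\|$ over $\tau$ of them gives
$$\tau\|x-u\|\le s(x)+S .$$
For $i\in J$ we have $s(x_i)\le\sum_{j\in J}\|x_i-x_j\|\le|J|\,\|x_i-u\|+S$. So the mean score over $J$ is at most $2S$. As $p\le|J|$, the mean of the $p$ lowest scores is also at most $2S$. Averaging the displayed inequality over the selected inputs proves the lemma. ∎

#### 4.2.2 The median contracts the box

Consider at least $2f+3$ real values sent by distinct servers. At least $f+2$ of them are at most their median, and at least $f+2$ are at least their median. Each group contains two honest values. Therefore:

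> **(M)** In each coordinate, the median lies between the second smallest and the second largest of the $h$ honest values.

In particular, $B_t\subseteq\bar B_t$. Moreover, $B_t$ contains the honest points $x_t^{(j)}$ and the median in (1).

**Lemma 4.** *Under (H3), $\mathbb ED_t^2\le m\,\mathbb E\bar D_t^2$ for $t>t_s$, where $m=1-\frac34\,2^{-h}$.*

*Proof.* Fix a coordinate $c$ and put $X_i=(\bar\theta_t^{(i)}-o_t)[c]$. Let $R$ be the largest $X_i$ minus the smallest. Let $R'$ be the second largest minus the second smallest.

By (H3), multiplying the $X_i$ by independent fair signs preserves their joint law. We may thus condition on the $|X_i|$ and treat the signs as independent and fair. Let $\alpha\ge\beta$ be the two largest absolute values. For all signs, $R'\le R\le\alpha+\beta$.

With probability $2^{-h}$, a chosen entry of absolute value $\alpha$ receives a minus sign and all the others receive a plus sign. In that case $R=\alpha+\beta$ and $R'\le\beta\le R/2$. So, conditionally on the absolute values,
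$$\mathbb E[R^2-R'^2]\ge\tfrac34\,2^{-h}(\alpha+\beta)^2\ge(1-m)\,\mathbb ER^2 .$$
Hence $\mathbb ER'^2\le m\,\mathbb ER^2$. In coordinate $c$, the side of $\bar B_t$ has length $R$, and by (M) the side of $B_t$ has length at most $R'$. Summing over $c$ proves the lemma. ∎

### 4.3 Proof of Theorem 1

#### 4.3.1 One step of the box

Define
$$\xi_t=\Big(\frac1{\bar h}\sum_{j\le\bar h}\|g_t^{(j)}-\nabla L(x_t^{(j)})\|^2\Big)^{1/2},\qquad e_t=C(\xi_t+lD_t).$$
Fix an outcome, and let $u$ be a value of $\nabla L$ on $B_t$ with $\|u\|=G_t$. Every value of $\nabla L$ on $B_t$ is within $lD_t$ of $u$. Apply Lemma 3 with a set $J$ of honest inputs, and then the Cauchy–Schwarz and triangle inequalities. For each honest server $i$, this gives
$$\|F_t^{(i)}-u\|\le\frac3\tau\sqrt{\bar q-\bar f}\,\Big(\sum_{j\le\bar h}\|g_t^{(j)}-u\|^2\Big)^{1/2}\le\frac{e_t}{\sqrt\mu}.$$

Let $W$ be the bounding box of the honest $F_t^{(i)}$. Every $w\in W$ satisfies
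$$\|w-u\|^2\le\sum_{c\le d}\max_{i\le h}\,(F_t^{(i)}[c]-u[c])^2\le\mu\max_{i\le h}\|F_t^{(i)}-u\|^2\le e_t^2 .$$
For the middle inequality, either bound each of the $d$ terms separately, or replace the maximum by a sum of $h$ terms.

The set $B_t-\eta_tW=\{x-\eta_tw: x\in B_t,\ w\in W\}$ is a box that contains every honest $\bar\theta_{t+1}^{(i)}$. Therefore
$$B_{t+1}\subseteq\bar B_{t+1}\subseteq B_t-\eta_tW .$$
Since $W$ has diameter at most $2e_t$ and its points have norm at most $G_t+e_t$, we get
$$\bar D_{t+1}\le D_t+2\eta_te_t, \tag{2}$$
$$G_{t+1}\le G_t+l\eta_t(G_t+e_t). \tag{3}$$

For $x\in B_t$ and $w\in W$, smoothness gives
$$L(x-\eta_tw)\le V_t+\eta_t\Big(-\langle u,w\rangle+lD_t\|w\|+\frac{l\eta_t}2\|w\|^2\Big). \tag{4}$$
We have $lD_t\|w\|\le l^2D_t^2+\frac14\|w\|^2$. Once $l\eta_t\le\frac12$, the bracket is therefore at most
$$-\langle u,w\rangle+\tfrac12\|w\|^2+l^2D_t^2=\tfrac12\|w-u\|^2-\tfrac12G_t^2+l^2D_t^2 .$$
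So, for all large $t$,
$$V_{t+1}\le V_t-\frac{\eta_t}2\,(G_t^2-e_t^2)+\eta_tl^2D_t^2. \tag{5}$$

#### 4.3.2 Summing the steps

Put $a_t=\mathbb EG_t^2$ and $b_t=\mathbb ED_t^2$. Constants in $O(\cdot)$ are deterministic and independent of $t$.

Since $x_t^{(j)}\in B_t$, (H4) gives $\mathbb E\xi_t^2\le\rho^2a_t$. As $C\rho<1$, Young's inequality gives a fixed $\varepsilon>0$ such that
$$\mathbb Ee_t^2\le\big(C\rho\sqrt{a_t}+Cl\sqrt{b_t}\big)^2\le(1-4\varepsilon)a_t+O(b_t). \tag{6}$$
By induction, (2), (3), (4) and (6) show that $a_t$, $b_t$ and $\mathbb EV_t$ are finite.

Take expectations in (5), and combine (2) with Lemma 4. Using (6) and Young's inequality again, we obtain for large $t$
$$\mathbb EV_{t+1}\le\mathbb EV_t-2\varepsilon\eta_ta_t+O(\eta_t)\,b_t,$$
$$b_{t+1}\le m\,\mathbb E(D_t+2\eta_te_t)^2\le\frac{1+m}2\,b_t+O(\eta_t^2)(a_t+b_t).$$
Add these inequalities. Since $\eta_t\to0$, for large $t$ we have
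$$\mathbb EV_{t+1}+b_{t+1}\le\mathbb EV_t+b_t-\varepsilon\eta_ta_t-\frac{1-m}4\,b_t .$$
The left side is nonnegative, so telescoping gives
$$\sum_t\eta_t\,\mathbb EG_t^2<\infty,\qquad\sum_t\mathbb ED_t^2<\infty. \tag{7}$$
The second sum shows that $D_t\to0$ in mean square and almost surely.

Finally, squaring (3) gives
$$G_{t+1}^2\le G_t^2+O(\eta_t)(G_t^2+e_t^2).$$
By (6) and (7), the last term is summable in expectation, and hence almost surely. A nonnegative sequence whose upward increments are summable converges. So $\mathbb EG_t^2$ converges, and $G_t^2$ converges almost surely. Both limits are zero, by the first sum in (7) and $\sum_t\eta_t=\infty$.

The median in (1) lies in $B_t$, so its expected gradient norm is at most $\sqrt{a_t}$, which tends to zero. ∎

## 5 No Fixed $k$ Suffices in the Local Reading

**Proposition 5.** *For every $k>1$, there are an instance of GuanYu and an adversary that satisfy Assumptions 1–10 of [1] in the local reading with this $k$, and have the following property. Almost surely, at every step all honest servers hold the same model $\theta_t$, and $\|\nabla L(\theta_t)\|=1$.*

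The adversary gives the servers small independent errors. The median assembles them, coordinate by coordinate, into an uphill move that cancels two gradient steps.

### 5.1 Setting

Fix an integer $K\ge700k$, and put $\lambda=2/K$. Choose $f\ge 2K^2$ so large that
$$p_0=\Pr(\text{at most one of } f+1 \text{ independent standard Gaussians is}\ge K)<K^{-2}.$$
Take $n=3f+3$, $q=2f+3$ and $(\bar n,\bar f,\bar q)=(6,1,5)$, so that $\kappa_0=\sqrt{17}$. The dimension $d$ is a large multiple of $K^2$, chosen last. Put $\eta_{2s}=\eta_{2s+1}=1/(s+1)$ and $\theta_0=0$.

Let $v=(1,\dots,1)/\sqrt d$. Let $L$ be smooth and positive, equal to $3+\langle v,\theta\rangle$ for $\|\theta\|\le1$ and to $\|\theta\|^2$ for $\|\theta\|\ge2$.

Workers 1 and 5 return exact gradients. At a point $x$, worker $j\in\{2,3,4\}$ adds
$$\pm30\lambda\min(1,\|\nabla L(x)\|)\,R_j$$
to coordinate $j$ of the exact gradient. The signs are fair, $\Pr(R_j>s)=s^{-5}$ for $s\ge1$, and all draws are independent.

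The noise has bounded fourth moment. Since $\mathbb ER_j^2=5/3$, its root mean square is at most $40\lambda\|\nabla L(x)\|$, and $40\lambda k\kappa_0<\frac12$. Thus every assumption other than 2 holds, with $\gamma=\pi/6$ and $\beta=0$. To satisfy Assumption 2, with $u_t=0$, the adversary will make the honest $\bar\theta_t^{(i)}$ independent Gaussians with a common mean. As in [1], covariances may be singular.

### 5.2 What the Adversary Can Force

Suppose that all honest servers hold the same $\theta_t$, with $\|\theta_t\|\le1$. Every honest worker then computes at $\theta_t$, where the gradient is $v$.

**Gradients.** Call a law of $(z_1,\dots,z_h)\in(\mathbb R^d)^h$ *admissible* if $\max_i\|z_i\|$ has $L^{15}$ norm at most $3\lambda$. The variable $R=\min(R_2,R_3,R_4)$ satisfies $\Pr(R>s)=s^{-15}$ for $s\ge1$. By Markov's inequality, $3\lambda R$ stochastically dominates $\max_i\|z_i\|$. After seeing $R$, the adversary can therefore use a quantile coupling to sample any admissible law in such a way that $\max_i\|z_i\|\le3\lambda R$. The law may depend on earlier steps.

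Let worker 5 always be late, and let the Byzantine worker send $v-2z_i$ to server $i$. Put $r=30\lambda R$. The Byzantine input is within $r/5$ of $v$. The three noisy inputs are at distance at least $r$ from $v$ and from each other, and one is at distance exactly $r$ from $v$.

So $v$ and $v-2z_i$ have scores at most $7r/5$, while the noisy inputs have scores at least $9r/5$. Multi-Krum returns $v-z_i$, and
$$\bar\theta_{t+1}^{(i)}=\theta_t+\eta_t(z_i-v). \tag{8}$$

**Medians.** Let every server hear from the honest servers $1,\dots,f+3$ and from the $f$ Byzantine servers, which all send one vector $y^*$. The median is $y^*$ provided that, in each coordinate, two of these honest values are at most that of $y^*$ and two are at least that of $y^*$.

### 5.3 The Attack

We describe two steps, of common rate $\eta$, that lead from $0$ back to $0$.

**Even step.** Take $z_1=z_2=0$, and let the other $z_i$ be independent with law $\mathcal N(0,\lambda^2I/d)$. As $d\to\infty$, $\max_i\|z_i\|\to\lambda$ in $L^{15}$, so this law is admissible for large $d$. The vectors (8) are independent Gaussians with mean $-\eta v$.

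Set $y[c]=2/\sqrt d$ if at least two of $z_3[c],\dots,z_{f+3}[c]$ are at least $2/\sqrt d$, and set $y[c]=0$ otherwise. The coordinates of $y$ vanish independently with probability $p_0$. Hence $\|y-2v\|^2\to4p_0<\lambda^2$ in probability as $d\to\infty$.

Call the step a *failure* if $\|y-2v\|>\lambda$, and in that case reset $y$ to $0$. The probability $\varphi$ of failure tends to zero as $d\to\infty$.

In both cases, by $z_1=z_2=0$ and the definition of $y$, the adversary can force every median to equal $\eta(y-v)$. This vector has coordinates $\pm\eta/\sqrt d$, so it lies in the unit ball.

**Odd step.** Split the coordinates into $K^2$ equal blocks. For $i\le2K^2$, let $v_i$ be $v$ with block $\lceil i/2\rceil$ set to zero. For the other $i$, let $v_i=v$. Then $\|v_i\|\le1$ and $\|v-v_i\|\le\lambda/2$.

Let $\nu$ be the law of independent centered real Gaussians $\zeta_1,\dots,\zeta_h$. Choose their variances positive, independent of $d$, and so small that $\max_i|\zeta_i|$ has $L^{15}$ norm at most $\lambda$. The event
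$$E=\{|\zeta_i+2|\le\lambda\text{ for all }i\}$$
has positive probability. Take $d$ so large that also $\varphi\le\min(\nu(E),\frac12)$.

After a failure, draw $\zeta$ from $\nu(\cdot\mid E)$. Otherwise, draw it from
$$\frac{\nu-\varphi\,\nu(\cdot\mid E)}{1-\varphi},$$
which is a probability measure bounded by $2\nu$. Overall, $\zeta$ has law $\nu$. Put $z_i=2v-y+\zeta_iv_i$. Given the past, the law of $(z_i)$ is admissible:

- After a failure, $z_i=2(v-v_i)+(\zeta_i+2)v_i$ has norm at most $2\lambda$.
- Otherwise, $\max_i\|z_i\|\le\lambda+\max_i|\zeta_i|$, whose $L^{15}$ norm is at most $(1+2^{1/15})\lambda$.

The vectors (8) now equal $\eta\zeta_iv_i$, so they are independent centered Gaussians. In each coordinate, two of the first $2K^2$ of them vanish. The adversary can therefore force every median to equal $0$.

Repeating these two steps satisfies Assumption 2 at all times and keeps the common model in the unit ball, where $\|\nabla L\|=1$. This proves Proposition 5. ∎

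*Remark.* In [1, §9.1], Assumption 2 carries a pointer to §9.2.3. This could be read as also requiring inequality (5) of that section. The inequality bounds the expected distance between the medians formed from the first and from the last $q-f$ honest servers by a fraction of the expected honest diameter.

The example can meet this requirement too. Add $2(f+3)$ honest servers that are always late, and number them first and last. Give them $z_i=0$ at even steps. At odd steps, give them $v_i=v$ and a much smaller positive variance for $\zeta_i$ than the other servers. The two medians then coincide at even steps. At odd steps they are within $2\eta\max|\zeta_i|$, with the maximum over the added servers only, and this is less than half the honest diameter in expectation.

## 6 Conclusion

The bounding box reduces the convergence of GuanYu to two elementary lemmas and one telescoping sum. Under (H1)–(H4), the algorithm converges whenever the relative noise is below $1/C$. This gives the theorem of [1] as printed, and its local version for $k\ge C/\kappa_0$. In the local version, no single $k$ works for all systems. We have not determined the smallest valid threshold.
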